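# Smart broadcasting for all: Does the competition ever settle?

Claude

*Autonomous unpublished manuscript*

## Abstract

A user of an online social network can find the posting intensity that maximizes her visibility by solving a convex program, provided that nobody else reacts. What happens when everybody does so? In this paper, we answer this question, left open by Karimi et al., in terms of how far followers read down their feeds. If they read only the top story, then on every network the equilibrium is unique, can be approximated in polynomial time, and is reached by gradient play. For every other bounded distribution of reading depth, finding an approximate equilibrium is PPAD-hard. For identical broadcasters who share one audience, we show that gradient play always converges if and only if an explicit kernel is positive definite. For top-$k$ visibility, this holds exactly when $k\le2$. When $k\ge3$, two broadcasters with a single follower can fail to settle even though their equilibrium is unique.

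## 1 Introduction

News outlets, companies and ordinary people all compete for the first few positions of their followers' feeds. Since each new story pushes the older ones down, a broadcaster must decide *when to post* [14]. Karimi et al. [7] measured her *visibility* as the time during which one of her stories is among the $k$ most recent. They proved that visibility is concave in her posting intensity and maximized it with a projected gradient algorithm.

However, their guarantee treats the rest of each feed as fixed, and a useful scheduling tool will also be adopted by competitors. Their paper closes by asking what happens when several broadcasters use the algorithm.

In this paper, we determine when such broadcasters can reach an equilibrium. More specifically, we let followers read a random number $K$ of stories and prove two classifications.

- **Arbitrary networks.** If $K\equiv1$, the game is tractable and the algorithm converges (Theorem 3). Otherwise, finding an equilibrium is PPAD-hard, even to constant accuracy and with two time slots (Theorem 4). Unless PPAD has polynomial-time algorithms, no replacement for the algorithm can find one efficiently.
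- **A shared audience.** For identical broadcasters, convergence is decided by the sign of one Fourier transform (Theorem 6). For top-$k$ visibility, the transition occurs between $k=2$ and $k=3$ (Corollary 7).

**Related work.** Later work on when to post uses stochastic control [17] and reinforcement learning [15], but still optimizes for one broadcaster.

The closest results concern timeline games. Altman et al. [1] and Xu et al. [16] study constant posting rates in one feed. Reiffers-Masson et al. [12] formulate a routing game over feeds and times whose unique equilibrium solves a concave program. Lotker et al. [8] and Altman and Shimkin [2] study the timing of individual posts; the latter characterize symmetric equilibria and give sufficient conditions for uniqueness. To our knowledge, no complexity classification or sharp convergence criterion was known for these games.

Our algorithm for $K\equiv1$ uses the social concavity argument of Even-Dar et al. [6], which Madmon et al. [9] applied to competing publishers. Our reduction starts from Pure-Circuit [5]. It resembles the result of Cai and Daskalakis [4] that networks of strictly competitive games are hard although zero-sum networks are easy. Hardness is also known for discrete Colonel Blotto games [3].

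Finally, positive definite competition kernels govern stability in ecological models [11], and avoidance of unstable points under noise is a classical theme [10].

## 2 Background on Smart Broadcasting

**The model.** Time is divided into days of length $1$, each with $M$ slots of length $\Delta=1/M$. All intensities and significances are $1$-periodic and constant on slots. We use the inner product $\langle a,b\rangle=\int_0^1ab$.

Broadcaster $u$ posts according to a Poisson process on $\mathbb R$ whose intensity lies in
$$\mathcal X_u=\Big\{\lambda_u\ge0:\int_0^1\lambda_u=C_u\Big\},\qquad C_u>0.$$
Follower $v$ receives the stories of a set $\mathcal N(v)$ of broadcasters, together with Poisson background stories of intensity $b_v\ge0$. These processes are independent. Her feed is in reverse chronological order, and her significance $s_v(t)>0$ measures her presence online. We assume that each broadcaster has a follower who also receives stories from another source.

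The *reading depth* $K$ is an independent, bounded random variable in $\{1,2,\dots\}$, with generating function $G(z)=\mathbb E z^K$. Let $f_{uv}(t)$ be the probability that $u$ wrote at least one of the $K$ newest stories in $v$'s feed at time $t$. Her payoff is
$$\mathcal V_u(\lambda)=\sum_{v:\,u\in\mathcal N(v)}\int_0^1s_v(t)f_{uv}(t)\,dt.$$

For $K\equiv k$, this is the average visibility maximization task of [7] with a repeated daily schedule. Budgets are spent in full because posting less never helps. Theorems 3 and 4 also hold for the convention of [7], a single window with $f_{uv}(0)=0$.

**Definition 1.** A profile $\lambda$ is an *$\varepsilon$-equilibrium* if no broadcaster can gain more than $\varepsilon$ by changing her own intensity. It is an *equilibrium* if this holds with $\varepsilon=0$.

**Gradient play.** Let $g_u$ be the gradient of $\mathcal V_u$ in $\lambda_u$, and let $\Pi_u$ be the projection onto $\mathcal X_u$. When everybody runs the algorithm of [7] with step size $\eta$, the profile evolves by
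$$\lambda_u^{j+1}=\Pi_u\big(\lambda_u^j+\eta\,(g_u(\lambda^j)+\xi_u^j)\big).\tag{1}$$
Here the $\xi^j$ are estimation errors, possibly zero, and we always assume $\xi^j\to0$. We call the errors *diffuse* if they are independent across rounds and each $\xi^j$ has a density. Diffuse errors may vanish arbitrarily fast.

## 3 From Visibility to Incentives

In this section, we compute the gradient of visibility and show that identical broadcasters are drawn to the same schedule.

**Computation of the gradient.** Fix a follower $v$ and a time $t$. Let $Y(x)$ be the expected number of stories she receives in $[t-x,t]$, and let $Z_u(x)$ be the expected number of those not written by $u$. With $P(z)=\mathbb E[z^K/K!]$, we have
$$1-f_{uv}(t)=\int_0^\infty e^{-Y(x)}\,dP(Z_u(x)).\tag{2}$$
Indeed, the age of the $K$-th newest competing story has density $e^{-Z_u}P'(Z_u)Z_u'$, and $u$ has been silent since then with probability $e^{-(Y-Z_u)}$.

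Since $Y(x)\ge C_u\lfloor x\rfloor$, payoffs are smooth. Eq. 2 also recovers the concavity of $\mathcal V_u$ in $\lambda_u$ proved in [7]. Hence equilibria exist [13], and they are the fixed points of Eq. 1 without errors. The derivative of $f_{uv}(t)$ as $\lambda_u$ moves in a direction $a$ is
$$\int_0^\infty A(x)e^{-Y(x)}\,dP(Z_u(x)),\qquad A(x)=\int_{t-x}^ta.\tag{3}$$

**Identical broadcasters.** The following lemma, proven in Appendix A, holds for every network and every $K$.

**Lemma 2.** *If $u$ and $u'$ have the same budget and the same followers, there is $c>0$ such that every profile satisfies*
$$\langle g_u-g_{u'},\lambda_u-\lambda_{u'}\rangle\le-c\|\lambda_u-\lambda_{u'}\|^2.$$

## 4 On the Complexity of Equilibrium

We now consider arbitrary networks. The next two theorems, proven in Appendices B and C, cover every reading depth.

**Theorem 3.** *Let $K\equiv1$. On every network, the equilibrium is unique, and gradient play with any sufficiently small step size converges to it from every start. An $\varepsilon$-equilibrium can be computed in time polynomial in the input length, the largest budget, the largest significance and $1/\varepsilon$.*

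**Theorem 4.** *Fix any reading depth with $\mathbb P(K\ge2)>0$. There is a constant $\varepsilon>0$ for which finding an $\varepsilon$-equilibrium is PPAD-hard. This holds even under all of the following restrictions:*

- *$M=2$ and $s_v\equiv1$;*
- *each follower follows at most two broadcasters;*
- *each broadcaster has a bounded number of followers;*
- *all budgets and background intensities belong to a fixed finite set.*

The source of hardness is an asymmetry between frequent and infrequent posters. After rescaling, their effects on each other's incentives have opposite signs and a ratio $\rho$. When $K\equiv1$, this ratio is $1$. Otherwise we can arrange $\rho\ne1$, and a chain of broadcasters then amplifies a signal enough to drive a logic gate.

**A tractable feed with several stories.** A platform can assign each source in a feed to one of $k$ fixed lanes and display the newest story of each lane. Each lane acts as a follower with $K\equiv1$. Theorem 3 therefore applies, provided each broadcaster shares some lane with another source.

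## 5 On the Stability of a Shared Audience

Next, we show that gradient play can fail without any network structure. Consider $n\ge2$ broadcasters, each with budget $C/n$. Every follower follows all of them, and there is no background. Put $s=\sum_vs_v$, normalized so that $\int_0^1s=1$.

**The visibility kernel.** Let $q=1-1/n$, and let $\Gamma_K$ be a sum of $K$ independent exponential variables of mean one. Define
$$H(y)=\mathbb E\big[q^K\mathbb 1\{\Gamma_K>y\}\big],\qquad 
\varphi(\omega)=\int_0^\infty H(y)\cos(\omega y)\,dy=\frac1\omega\operatorname{Im}G\Big(\frac q{1-i\omega}\Big).$$
The kernel $H(|y|)$ is positive definite exactly when $\varphi\ge0$.

At a symmetric profile $\lambda_u=R/n$, we have $Z_u=qY$. Exchanging the order of integration in Eq. 3 shows that $g_u$ is the slot average $\bar\gamma_R$ of
$$\gamma_R(\tau)=\int_\tau^\infty s(t)H\big(X(t)-X(\tau)\big)\,dt,\qquad X(t)=\int_0^tR.\tag{4}$$

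For $R^*=Cs$, this function is constant. Thus the profile $\lambda^*_u=Cs/n$, in which everybody posts in proportion to the audience's presence, is an equilibrium. It gives each broadcaster visibility $1-G(q)$, exactly what she would get if everybody posted at a constant rate.

The following identity, proven in Appendix D, measures whether the gradient points toward this equilibrium.

**Lemma 5.** *For every feasible $R$,*
$$\langle\gamma_R,R^*-R\rangle=\sum_{m\in\mathbb Z\setminus\{0\}}\varphi(2\pi m/C)\,|\sigma_m(R)|^2,\qquad \sigma_m(R)=\int_0^1s(t)e^{2\pi imX(t)/C}dt.$$

This leads to a sharp criterion, proven in Appendix E.

**Theorem 6.**

*(a) Suppose $\varphi\ge0$. For all $M$, $C$ and $s$, the profile $\lambda^*$ is the unique equilibrium. Gradient play with any sufficiently small step size converges to it from every start.*

*(b) Otherwise, let $s\equiv1$ and take any $C$ with $\varphi(2\pi m/C)<0$ for some integer $m$; every large $C$ qualifies. For every sufficiently large odd $M$, the profile $\lambda^*$ is still the unique equilibrium. However, for every step size and every start, gradient play with diffuse errors almost surely does not converge. Moreover, there is $\varepsilon>0$, independent of the start and the errors, such that almost surely infinitely many iterates are not $\varepsilon$-equilibria.*

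For $K\equiv k$, we have
$$\varphi(\omega)=\frac{q^k\sin(k\arctan\omega)}{\omega(1+\omega^2)^{k/2}},$$
which gives the following corollary.

**Corollary 7.** *For top-$k$ visibility and every $n\ge2$, case (a) holds when $k\le2$, and case (b) holds when $k\ge3$. If $k\equiv0$ or $3\pmod 4$, which includes the value $k=20$ used in [7], every budget qualifies in case (b).*

Deep reading need not be unstable. If $\mathbb P(K=j)$ is nonincreasing in $j$, then $H$ is convex, so $\varphi\ge0$ by Pólya's criterion.

## 6 Conclusions

In this paper, we classified when competing smart broadcasters can settle. On arbitrary networks, equilibrium is tractable when followers read one story and PPAD-hard otherwise. For identical broadcasters with a shared audience, convergence is governed by positive definiteness of the visibility kernel.

Several questions remain. We have not estimated the constant in Theorem 4. In Theorem 6(b), parity is used only to prove uniqueness; for large even $M$, the profile $\lambda^*$ is still unstable, but we do not exclude other equilibria. Finally, it would be interesting to treat a shared audience with unequal budgets, as well as history-dependent strategies.

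## A Proof of Lemma 2

We first record an inequality. Let $a$ be constant on slots with mean zero, let $\alpha$ be a periodic primitive of $a$, and let $\mu\ge0$ be periodic. With $A$ as in Eq. 3,
$$\int_0^1\!\!\int_1^2\mu(t-x)A(x)^2dx\,dt=\int_0^1\!\!\int_0^1\mu(\tau)\big(\alpha(t)-\alpha(\tau)\big)^2dt\,d\tau\ge c_M\|a\|^2\int_0^1\mu.\tag{5}$$
Here $c_M>0$, because the variance of $\alpha$ is a positive definite quadratic form in $a$.

Now take $a=\lambda_u-\lambda_{u'}$ and fix $(v,t)$. For $\theta\in[0,1]$, put
$$Z_\theta=Z_{u'}-\theta A=(1-\theta)Z_{u'}+\theta Z_u,\qquad Q=P'(Z_\theta).$$
By Eq. 3 and integration by parts, the contribution of $(v,t)$ to $\langle g_u-g_{u'},a\rangle$ is $s_v(t)$ times
$$-\int_0^1\!\!\int_0^\infty Ae^{-Y}(QA)'\,dx\,d\theta=-\frac12\int_0^1\!\!\int_0^\infty A^2e^{-Y}(Q'+QY')\,dx\,d\theta.$$

The functions $Q$, $Q'$ and $Y'$ are nonnegative. For $x\in[1,2]$, we have $Q\ge P'(C_u)>0$ and $e^{-Y}\ge e^{-Y(2)}$, where $Y(2)$ does not depend on the profile. Applying Eq. 5, with $\mu$ the total feed intensity, proves the lemma. ∎

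## B Proof of Theorem 3

**Uniqueness and convergence.** Let $a=(a_u)$ be a perturbation whose components have mean zero. Fix $(v,t)$, define $A_u$ from $a_u$ as in Eq. 3, and put $A=\sum_uA_u$. Sums run over $\mathcal N(v)$, and intensities are evaluated at $t-x$.

Since $P(z)=z$, the contribution of $(v,t)$ to $\langle Dg(\lambda)a,a\rangle$ is $s_v(t)$ times
$$\int_0^\infty e^{-Y}\sum_uA_u\big(-AZ_u'+A'-A_u'\big)dx.$$
Integrating $AA'-\sum_uA_uA_u'$ by parts replaces it with $\frac12Y'(A^2-\sum_uA_u^2)$. Using $Z_u'=Y'-\lambda_u$ and $Y'=b_v+\sum_u\lambda_u$, the integral becomes
$$-\frac12\int_0^\infty e^{-Y}\Big[b_vA^2+\sum_u\lambda_u(A-A_u)^2+\sum_uZ_u'A_u^2\Big]dx.$$

Each broadcaster faces a competing source in some feed. Hence Eq. 5 gives $\langle Dg(\lambda)a,a\rangle\le-c\|a\|^2$ uniformly in $\lambda$. If $L$ is a Lipschitz constant of $g$, the error-free update has Lipschitz constant at most $(1-2\eta c+\eta^2L^2)^{1/2}$. For small $\eta$ it is a contraction, which proves uniqueness and convergence under vanishing errors.

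**Computation.** We follow [6]. Since $f_{uv}(t)=\int_0^\infty\lambda_u(t-x)e^{-Y(x)}dx$, the payoff $\mathcal V_u$ is convex in $\lambda_{-u}$. Moreover, $\sum_uf_{uv}$ is the top-1 probability of one broadcaster with intensity $\sum_u\lambda_u$. Thus $\sum_u\mathcal V_u$ is concave.

Let everybody run online projected gradient ascent for $N$ rounds, with average regrets $r_u$ and average profile $\bar\lambda$. Then
$$\sum_u\max_y\mathcal V_u(y,\bar\lambda_{-u})\le\sum_u\Big(r_u+\frac1N\sum_j\mathcal V_u(\lambda^j)\Big)\le\sum_ur_u+\sum_u\mathcal V_u(\bar\lambda).$$
Hence $\bar\lambda$ is a $(\sum_ur_u)$-equilibrium.

On a set of diameter $D$ with gradients bounded by $L$, a suitable step size gives average regret $O(DL/\sqrt N)$ [18]. Here $D\le C_u\sqrt{2M}$. Eq. 3 and the bound $\int_x^\infty e^{-Y}dZ_u\le e^{-C_u\lfloor x\rfloor}$ give
$$\|g_u\|\le(1+1/C_u)\sum_v\max_t s_v(t).$$
Polynomially many rounds therefore suffice. Gradients can be computed to the required accuracy by solving, slot by slot, the equation $f'=\lambda_u-(\lambda_u+\mu)f$ of [7], where $\mu$ is the competing intensity.

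**A single window.** In this convention, the integrals stop at $x=t$, and Eq. 2 gains the term $e^{-Y(t)}$. The quadratic form gains $-\frac12e^{-Y(t)}\big(A(t)^2+\sum_uA_u(t)^2\big)$, whose integral over $t$ is already negative definite. The rest is unchanged. ∎

## C Proof of Theorem 4

An instance of Pure-Circuit is a circuit, possibly cyclic, in which each node is the output of exactly one gate. One must assign each node a value in $\{0,1,\bot\}$, where $0$ and $1$ are called *pure*, subject to the following constraints.

- **NOT:** a pure input is negated.
- **NOR:** the output is $1$ if both inputs are $0$, and is $0$ if either input is $1$.
- **PURIFY:** at least one of the two outputs is pure, and both equal the input if it is pure.

This problem is PPAD-complete even if each node is the input of exactly one gate [5, Corollary 2.3]. We replace each PURIFY gate by a NOT gate followed by a *negated PURIFY* gate, whose outputs negate a pure input.

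Write $\kappa=\mathbb EK$. Let $d$ be the smallest value of $K$, and let $p_d=\mathbb P(K=d)$. A constant rate $x$ facing a constant competing rate $y>0$ has visibility $\Phi(x,y)$, where
$$\Phi(x,y)=1-G(r),\qquad \partial_1\Phi(x,y)=\frac{rG'(r)}{x+y}=\frac{r^2G'(r)}y,\qquad r=\frac y{x+y}.\tag{6}$$
All constants below depend only on the law of $K$.

**Step 1: Static games.** In a *static game*, player $u$ chooses $x_u\in[0,\bar x_u]$ and pays $\ell_ux_u$, with $\ell_u>0$. A *contest* between $u$ and $u'$ has a weight $W>0$ and a background $b>0$. It pays $W\Phi(x_u,x_{u'}+b)$ to $u$, and symmetrically to $u'$.

Consider static games of bounded degree whose parameters lie in a fixed finite set, with $\bar x_u$ and $b$ rational. We reduce finding an $\varepsilon_0$-equilibrium of such a game to the problem in the theorem.

Give broadcaster $u$ the budget $N\bar x_u/2$, and write her two slot intensities as $Nx_u$ and $N(\bar x_u-x_u)$. For integers $J$ and $B$, create two kinds of followers.

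- For each contest, create $\lceil2JW\rceil$ followers of both players, with background $(Nb,NB^2)$.
- For each $u$, create $\lceil2JB\ell_u/\kappa\rceil$ followers of $u$ alone, with background $(NB^2,NB)$.

As $N\to\infty$, the $K$ newest stories lie in the current slot with probability tending to one. This holds uniformly over profiles, outside a vanishing fraction of time. Within a slot, the authors of the stories are independent. The visibilities from one follower of each kind therefore tend uniformly to
$$\tfrac12\Phi(x_u,x_{u'}+b)+O(B^{-2})\qquad\text{and}\qquad\frac{\kappa(\bar x_u-x_u)}{2B}+O(B^{-2}).$$

Choose $J$ and $B$ large, and then $N$ large. Then $\mathcal V_u/J-\ell_u\bar x_u$ is uniformly within $\varepsilon_0/4$ of the static payoff. Every $(\varepsilon_0/2)$-equilibrium thus gives a static $\varepsilon_0$-equilibrium. This argument also applies to a single window.

**Step 2: Almost linear incentives.** Choose an integer $\theta\ge1$ such that
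$$\rho=d^2p_d(1+\theta)^{d-1}/\kappa\ne1.$$
If $d\ge2$, any large $\theta$ works. If $d=1$, then $\rho=p_1/\kappa<1$ because $K\not\equiv1$.

Players will occupy levels $0,\dots,m$, with $m$ fixed in Step 4. For a small rational $\delta>0$, put $c_j=\delta^{-2j}$ and $a_j=\delta^{j+1}$. Write the action of a player at level $j$ as
$$x_u=c_j(1+a_jz_u),\qquad\bar x_u=c_j(1+a_j).$$
Her *incentive* is $c_j^{d-1}$ times the derivative of her payoff in $z_u$.

Let $u$ and $u'$ have levels $i>j$, and put $\nu=c_j/c_i$. For a fixed $w>0$, join them by a contest with background $\theta c_j$ and weight $w/(\kappa a_ia_j\nu c_j^{d-1})$. Put $x=1+a_iz_u$ and $y=1+a_jz_{u'}$. By homogeneity, this contest adds to their respective incentives
$$\frac{w}{\kappa a_j\nu^d}\,\partial_1\Phi\big(x,\nu(y+\theta)\big)\qquad\text{and}\qquad\frac w{\kappa a_i}\,\partial_1\Phi(\nu y,x+\nu\theta).\tag{7}$$

By Eq. 6, $\partial_1\Phi(x,y)=y^d\Psi(x,y)$, where $\Psi$ is smooth near $(1,0)$ and $\Psi(1,0)=dp_d$. Also, $\partial_1\Phi$ is smooth near $(0,1)$, with $\partial_1\Phi(0,x)=\kappa/x$. As $\delta\to0$, both $a_i/a_j$ and $\nu a_j/a_i$ equal $\delta^{i-j}$ and tend to zero.

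Consequently, the gradients of the two expressions in Eq. 7 with respect to $(z_u,z_{u'})$ tend to $(0,\rho w)$ and $(-w,0)$, uniformly on $[-2,1]^2$. Their values at the origin tend to $+\infty$, so a positive cost $\ell_u$ can set the constant term of an incentive to any prescribed $\beta_u$. When all relevant $z$'s lie in $[-2,1]$, the incentive of $u$ is therefore $L_u(z)+o(1)$, where
$$L_u(z)=\beta_u+\rho\sum_{u'\text{ lower}}w_{uu'}z_{u'}-\sum_{u'\text{ higher}}w_{uu'}z_{u'}.\tag{8}$$

**Step 3: Keeping actions in range.** Fix $\iota\in(0,1)$, and choose $\delta<1/2$ so that the error in Eq. 8 is at most $\iota/3$. For a player $u$, let $x'<x''$ be the actions corresponding to $z_u=-1-\iota/2$ and $z_u=-1$.

Add a *guard* with action $y\in[0,\bar x_u]$. She has a single contest, against $u$, with weight $W$ and background $b\le\bar x_u$. Her unit cost is $W\kappa/(x''+b)$, so her marginal payoff is
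$$W\Big[\frac{r^2G'(r)}{x_u+b}-\frac\kappa{x''+b}\Big],\qquad r=\frac{x_u+b}{x_u+y+b}.$$

If $x_u\ge x''$, her best response is $y=0$. If $x_u\le x'$, her best response either is $y=\bar x_u$, in which case $r\le2/3$, or satisfies
$$\frac{r^2G'(r)}\kappa\le\frac{x'+\bar x_u}{x''+\bar x_u}<1.$$
In both of the latter cases, $r\le1-c$ for some $c>0$ independent of $W$ and $b$. By Eq. 6, the contest then gives $u$ a marginal payoff of at least $WcG'(c)/(3\bar x_u)$.

Choose $W$ so that this exceeds $\ell_u$. All other contests give nonnegative marginal payoffs, so $x_u>x'$ whenever $u$ and her guard best respond. Then choose a rational $b>0$ so small that this contest adds at most $\iota/3$ to $u$'s incentive when $y=0$ and $x_u\ge x''$.

Suppose now that $u$, her neighbors and their guards all best respond. Then Eq. 8 applies. If $L_u\ge\iota$, her incentive is positive, so $z_u=1$. If $L_u\le-\iota$ and $z_u>-1$, her guard plays zero and her incentive is negative, a contradiction.

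Only finitely many neighborhoods of radius two occur in our construction, and payoffs are continuous on compact sets. Hence there is $\varepsilon_0>0$ such that, in every $\varepsilon_0$-equilibrium, each player other than a guard satisfies
$$-1-\iota\le z_u\le1,\qquad L_u\ge\iota\Rightarrow z_u\ge1-\iota,\qquad L_u\le-\iota\Rightarrow z_u\le-1+\iota.\tag{9}$$
Otherwise, a limit of counterexamples on one neighborhood would contradict the conclusions for exact best responses.

**Step 4: The gates.** Let $\bar\rho=\max(\rho,1/\rho)>1$ and $\varsigma=\operatorname{sign}(\rho-1)$. Choose an odd $m$ with $\bar\rho^{(m+1)/2}>8\bar\rho$. Represent each node $u$ by players $u_0,\dots,u_m$. Place $u_j$ at level $j$ if $\rho>1$, and at level $m-j$ otherwise.

By Eq. 8, for any *strength* $w>0$, we can join a player $o$ of smaller index to a player $o'$ of larger index so as to add
$$\varsigma\bar\rho\,wz_o\ \text{ to }L_{o'},\qquad-\varsigma wz_{o'}\ \text{ to }L_o.$$

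Join $u_{j-1}$ to $u_j$ with strength $\bar\rho^{(j-1)/2}$. For each gate, join the last player of each input to the first player of each output with strength $4$. All constants $\beta$ are zero, except at the first players of outputs. There we use $-4$ for NOR, and $+2$ and $-2$ for the two outputs of a negated PURIFY.

Give node $u$ the value $1$ if $z_{u_0}\ge1-\iota$, the value $0$ if $z_{u_0}\le-1+\iota$, and $\bot$ otherwise.

For $j\ge1$, the coefficient of $z_{u_{j-1}}$ in $L_{u_j}$ is $\varsigma\bar\rho^{(j+1)/2}$. The absolute values of the other coefficients sum to $\bar\rho^{j/2}$ if $j<m$, and to at most $8\bar\rho$ if $j=m$. For small $\iota$, Eq. 9 therefore propagates a pure value along the chain. Since $m$ is odd, $t_u=\varsigma z_{u_m}$ is within $\iota$ of $1$ for value $1$, and within $\iota$ of $-1$ for value $0$. In all cases, $|t_u|\le1+\iota$.

At the first player of an output, $L$ is within $1+\iota$ of $\beta-4\sum_{\text{inputs}}t_u$. Up to $O(\iota)$, this last quantity behaves as follows.

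- **NOT:** it is $4$ on input $0$ and $-4$ on input $1$.
- **NOR:** it is $4$ if both inputs are $0$, and at most $-4$ if either input is $1$.
- **Negated PURIFY:** for both outputs, it is at least $2$ on input $0$ and at most $-2$ on input $1$. On any input, its absolute value is at least $2$ for one output.

For small $\iota$, Eq. 9 shows that every gate is satisfied. The construction has linear size, bounded degree and finitely many parameter values. Step 1 completes the reduction. ∎

## D Proof of Lemma 5

By periodicity and the substitution $y=X(t)-X(\tau)$,
$$\langle\gamma_R,R\rangle=\int_0^1s(t)\int_{-\infty}^tR(\tau)H\big(X(t)-X(\tau)\big)d\tau\,dt=\varphi(0).$$
By symmetry in $t$ and $\tau$,
$$\langle\gamma_R,R^*\rangle=\frac C2\int_0^1\!\!\int_0^1s(t)s(\tau)\sum_{j\in\mathbb Z}H\big(|X(t)-X(\tau)+jC|\big)dt\,d\tau.$$
The periodized kernel has the Fourier series
$$\sum_jH(|y+jC|)=\frac2C\sum_m\varphi(2\pi m/C)e^{2\pi imy/C},$$
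which converges absolutely because $\varphi(\omega)=O(\omega^{-2})$. Hence $\langle\gamma_R,R^*\rangle=\sum_m\varphi(2\pi m/C)|\sigma_m|^2$. Since $\sigma_0=1$, subtracting proves the lemma. ∎

## E Proof of Theorem 6

**Part (a).** We first show that, for some $c>0$,
$$\langle\gamma_R,R^*-R\rangle\ge c\|R-R^*\|^2.\tag{10}$$
Since $\varphi$ is a nonzero, nonnegative rational function, there is $m_0\ge1$ such that $\varphi(2\pi m/C)>0$ for all $|m|\ge m_0$.

Suppose that the left side of Eq. 10 vanishes. By Lemma 5, the image of $s(t)dt$ under $X\bmod C$ has a trigonometric polynomial as its density. It has no atoms, so $R>0$ in every slot. Its density $s/R$ is also piecewise constant, hence constant, and $R=R^*$.

At $R^*$, the derivative of $\sigma_m$ in a direction $a$ of mean zero is
$$\frac{2\pi im}C\int_0^1\alpha(S^{-1}(y))e^{2\pi imy}dy,\qquad\alpha(t)=\int_0^ta,\quad S(t)=\int_0^ts.$$
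If this vanishes for all $|m|\ge m_0$, the piecewise linear function $\alpha\circ S^{-1}$ is a trigonometric polynomial, so $a=0$. By finite dimensionality, finitely many of these $\sigma_m$ already have an injective joint derivative. This proves Eq. 10 near $R^*$, and compactness proves it elsewhere.

Now consider any start. By symmetry and smoothness, $\|g_u-g_{u'}\|\le L\|\lambda_u-\lambda_{u'}\|$. For small $\eta$, Lemma 2 shows that each update contracts $\lambda_u-\lambda_{u'}$ by a fixed factor, up to a vanishing error. These differences therefore tend to zero, and $R^j=n\lambda_1^j$ satisfies
$$R^{j+1}=\Pi\big(R^j+n\eta\,\bar\gamma_{R^j}+o(1)\big),$$
where $\Pi$ projects onto $n\mathcal X_1$.

Since $\bar\gamma_{R^*}$ is constant, Eq. 10 gives, with $L$ now a Lipschitz constant of $\bar\gamma$,
$$\|R^{j+1}-R^*\|\le(1-2n\eta c+n^2\eta^2L^2)^{1/2}\|R^j-R^*\|+o(1).$$
Thus $\lambda^j\to\lambda^*$ for small $\eta$. Every equilibrium is a fixed point, so uniqueness follows.

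**Part (b): uniqueness.** Adding the optimality conditions of two broadcasters gives $\langle g_u-g_{u'},\lambda_u-\lambda_{u'}\rangle\ge0$. By Lemma 2, every equilibrium is symmetric, say $\lambda_u=R/n$.

For this step, rescale $H$ so that $H(0)=1$. Then $h=-H'$ is a probability density of the form polynomial times $e^{-y}$, and $c=\min_{[C,2C]}h$ is positive. Constants below depend only on $H$ and $C$, and we take $\Delta$ small.

Call a slot *active* if $R>0$ there. By optimality, there is a constant $\gamma_0$ such that $e=\gamma_R-\gamma_0$ has average zero on active slots and average at most zero on the others. Slot $j$ is $[(j-1)\Delta,j\Delta]$. Put
$$e_j=e(j\Delta),\qquad\delta=\max_j|e_j|,\qquad\psi(t)=t-X(t)/C,\qquad D=\max\psi-\min\psi\le1.$$
Since $\gamma_R$ is uniformly bounded, $\delta=O(1)$. We will show that $D=0$, which means $R\equiv C$.

*Bounds within a slot.* Write $I_F(t)=\int_t^\infty F(X(t')-X(t))dt'$. The argument of $F$ differs from $C(t'-t)$ by at most $CD$. Hence
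$$I_h=1/C+O(D),\qquad I_{h'}=-h(0)/C+O(D),\qquad I_h\ge c,$$
where the last bound comes from $t'\in[t+1,t+2]$. Differentiating inside a slot gives
$$e'=-1+RI_h,\qquad e''=-R\big(h(0)+RI_{h'}\big)=Rh(0)e'+O(R^2D).$$

Since $e'\ge-1$ and the average over the next slot is nonpositive, $e_j\le\Delta/2$ for every $j$. On an active slot $j$, we also have $e_j\ge(cR-1)\Delta/2$, so $R\le2/c$.

Thus $e''=O(|e'|+D)$. By the mean value theorem, $\max|e''|=O(|e_j-e_{j-1}|/\Delta+D)$ on the slot. Consequently, $e$ differs there from its chord by
$$O\big(\Delta|e_j-e_{j-1}|+\Delta^2D\big).\tag{11}$$
On inactive slots, $e$ is linear with slope $-1$. In particular, $\|e\|_\infty=O(\delta+\Delta^2D)$.

*A bound on $D$.* Let $\tau$ be a generalized inverse of $X$, and let $\Gamma$ have density $h$. Then
$$\gamma_R(t)=\mathbb E\,\tau(X(t)+\Gamma)-t=\mathbb E\Gamma/C+\mathbb E\,\psi\big(\tau(X(t)+\Gamma)\big)-\psi(t).$$
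The function $\psi\circ\tau$ is $C$-periodic, and $X(t)+\Gamma\bmod C$ has density at least $c$. The middle term therefore has oscillation at most $(1-cC)D$. It follows that $cCD\le2\|e\|_\infty$, and hence $D=O(\delta)$.

*Alternating signs.* On an active slot $j$, Eq. 11 and the zero average now give, for some constant $L$,
$$|e_j+e_{j-1}|\le L\Delta|e_{j-1}|+L\Delta^2\delta.\tag{12}$$
Together with $e_j\le\Delta/2$ and $\delta=O(1)$, this implies $e_{j-1}>-\Delta$. Since $e$ decreases along inactive slots, $e_j>-\Delta$ for every $j$. On an inactive slot, $e_j=e_{j-1}-\Delta$, so
$$0<e_{j-1}\le\Delta/2\le-e_j.\tag{13}$$

Suppose that $\delta>0$, and start at an index where $|e_j|=\delta$. By Eqs. 12 and 13, the next $M$ values all have magnitude at least $\big((1-L\Delta)^M-L\Delta\big)\delta$. This is at least a fixed positive multiple of $\delta$. The same equations then force a change of sign at every step, which is impossible on a cycle of odd length. Hence $\delta=D=0$.

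**Part (b): instability.** By Eq. 4, the derivative of $R\mapsto\gamma_R$ at $R\equiv C$ is the bounded convolution operator
$$(Ja)(t)=-\frac1C\int_0^\infty H(Cy)\,a(t+y)\,dy.$$
Its eigenvalue at $e^{2\pi imt}$ has real part $-\varphi(2\pi m/C)/C^2>0$.

The compression of $J$ to functions constant on slots is circulant. The slot average $\chi_M$ of $e^{2\pi imt}$ has mean zero and is an eigenvector of this compression. Since $\chi_M\to e^{2\pi imt}$ in $L^2$, its Rayleigh quotient has positive real part for large $M$. Thus, for every $\eta>0$, the linearization of Eq. 1 at $\lambda^*$ has an eigenvalue of modulus greater than one.

**Part (b): nonconvergence.** Let $E$ be the space of perturbations that preserve budgets, and let $\pi_E$ be the orthogonal projection onto it. Near $\lambda^*$, and for small errors, no nonnegativity constraint binds. There, $z^j=\lambda^j-\lambda^*$ obeys
$$z^{j+1}=F(z^j)+\eta\,\pi_E\xi^j,\qquad F(z)=z+\eta\,\pi_Eg(\lambda^*+z).\tag{14}$$

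Split $E=E_1\oplus E_2$ into invariant subspaces of $B=DF(0)$, where $E_1\ne0$ corresponds to the eigenvalues of modulus greater than one. Choose norms and $\beta>0$ such that $\|Bz\|\ge(1+4\beta)\|z\|$ on $E_1$ and $\|Bz\|\le(1+\beta)\|z\|$ on $E_2$. Give $E$ the maximum of these norms. Take a small closed ball $U$ about zero on which Eq. 14 applies for small errors and $F-B$ is $\beta$-Lipschitz.

Consider two orbits of Eq. 14 in $U$ with the same errors. Suppose their difference is nonzero, and its $E_1$ component is at least as large as its $E_2$ component. This property persists, and the $E_1$ component grows by a factor of at least $1+3\beta$ per step. The two orbits therefore cannot both remain in $U$.

Hence, for fixed $\xi^j,\xi^{j+1},\dots$, the set of values $z^j$ whose orbit stays in $U$ meets each translate of $E_1$ at most once. This set is closed, so it has measure zero by Fubini's theorem. Conditionally on all errors except $\xi^{j-1}$, the point $F(z^{j-1})+\eta\,\pi_E\xi^{j-1}$ has a density, so it avoids this set almost surely. A union over $j$ shows that the iterates almost surely lie outside $\lambda^*+U$ infinitely often.

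Any limit of the iterates would be an equilibrium, and hence $\lambda^*$, so they do not converge. Finally, by uniqueness and compactness, there is $\varepsilon>0$ such that every $\varepsilon$-equilibrium lies in $\lambda^*+U$. This proves the last assertion. ∎
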